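# The Limits of Tightening Variational Representations of Divergences in Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational representation of a divergence can be tightened by optimizing over transformations of the test function. Birrell, Katsoulakis and Pantazis improved the Donsker–Varadhan formula in this way, using shifts and scalings. We determine, up to absolute constants, how much further the method can go for the Kullback–Leibler divergence in log-concave exponential families of any dimension. Suppose that optimizing over all pointwise transformations leaves a gap of at most $\epsilon$. For $k\ge2$, the best family of pseudo-dimension $k$ leaves a worst-case additional gap of order $\min\{r,r^2\}$, where $r=(\sqrt\epsilon+\epsilon)/k^2$. For $k=1$ the additional gap is unbounded. In particular, the gap of the improved Donsker–Varadhan formula is within a constant factor of the best possible, at every test function of the model. We also compute the Hessian of the fully tightened objective. Its $j$-th largest relative curvature gain is $O(j^{-5}\log^2j)$ in every dimension, and an explicit family attains this rate, including the logarithm.

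## I. Introduction

Variational formulas express a divergence as the supremum of an objective functional over test functions. The Donsker–Varadhan (DV) formula [2] for the Kullback–Leibler (KL) divergence is the standard example, and such formulas underlie many estimators of divergences and mutual information [3], [4]. One divergence admits many objective functionals. A tighter one gives a better estimate from the same imperfect test function.

Birrell, Katsoulakis and Pantazis [1] gave a general way to produce tighter objectives: optimize over a family of transformations of the test function. Shifts recover the DV formula and the representations of [5], [6], while affine maps give an improved DV formula. They measured the gains through functional Hessians and observed faster training in experiments. Since every enlargement of the family tightens the objective again, their work raises two questions. How much is left to gain after shifts and scalings? How many parameters are needed to gain it?

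We answer both questions for the exponential family parameterization of [1], when the sufficient statistics have a log-concave density. All constants are independent of the dimension and of the size of the divergence. The main conclusions are the following.

(i) The improved DV formula is optimal up to a constant factor in the gap, even far from the optimizer. No family of pseudo-dimension one has this property.

(ii) Piecewise affine transformations use additional parameters at the best possible rate. Theorem 1 gives matching upper and lower bounds jointly in the number of parameters and the size of the gap.

(iii) At the optimizer, the relative curvature gains available from all pointwise transformations together decay at the sharp rate $j^{-5}\log^2j$ (Theorem 2).

The closest optimality result we know is due to Agrawal and Horel [7]. In the present language, they show that the affine-improved value is the best lower bound on the divergence when one knows $P$ and the single number $E_Q[\phi]$. We compare it with bounds that may use the entire law of $\phi$ under both measures.

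## II. Limits on Tightening the Variational Representation of KL Divergence

### Background

Let $Q$ and $P$ be equivalent probability measures with $D=D_{KL}(Q\|P)<\infty$, and put $\phi^*=\log(dQ/dP)$. We write the Legendre transform objective as $L[\phi]=E_Q[\phi]-E_P[e^\phi-1]$, which differs from the convention of [1] by a unit shift of $\phi$. Then

$$D-L[\phi]=E_Q[\Psi(\phi-\phi^*)],\qquad \Psi(y)=e^y-1-y, \tag{1}$$

where $L[\phi]=-\infty$ if $\phi\notin L^1(Q)$. A family $\mathcal T$ of Borel maps $\mathbb R\to\mathbb R$ gives the objective

$$H_{\mathcal T}[\phi]=\sup_{T\in\mathcal T}L[T(\phi)].$$

Affine maps give the improved DV objective of [1],

$$H_{affine}[\phi]=\sup_{\eta\in\mathbb R}\{\eta E_Q[\phi]-\log E_P[e^{\eta\phi}]\}.$$

Let $Q^\phi,P^\phi$ be the laws of $\phi$, and let $T^*=\log(dQ^\phi/dP^\phi)$. Applying (1) to these laws shows that the family of all Borel maps gives $H_{all}[\phi]=D_{KL}(Q^\phi\|P^\phi)$, and that

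$$H_{all}[\phi]-H_{\mathcal T}[\phi]=\inf_{T\in\mathcal T}E_Q[\Psi(T(\phi)-T^*(\phi))]. \tag{2}$$

We call $\Delta[\phi]=D-H_{all}[\phi]$ the *irreducible gap*. Any objective that depends only on $(Q^\phi,P^\phi)$, and is a lower bound on the divergence for all pairs of measures, is at most $H_{all}$. To see this, evaluate it for the pair $(Q^\phi,P^\phi)$ at the identity function.

We call $(Q,P)$ a *log-concave pair*, with statistic $Z:\Omega\to\mathbb R^n$, if $Z$ has a log-concave density under $Q$ and $\phi^*$ is an affine function of $Z$. A triple $(Q,P,\phi)$ is *admissible* if, in addition, $\phi$ is an affine function of $Z$. These are the test functions used for exponential families in [1].

The size of $\mathcal T$ is measured by its pseudo-dimension $\operatorname{Pdim}\mathcal T$, the Vapnik–Chervonenkis dimension of the sets $\{(x,y):T(x)>y\}$, $T\in\mathcal T$. A linear space of dimension $k$ has pseudo-dimension $k$. Shifts have pseudo-dimension one, as do scalings, and affine maps have pseudo-dimension two.

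Let $\mathcal S_k$ consist of the functions that are affine on each interval of some partition of $\mathbb R$ into at most $k$ intervals. Continuity is not required. Then $\operatorname{Pdim}\mathcal S_k\le3k-1$. Indeed, split $3k$ points into $k$ consecutive triples and choose on each triple a pattern that no affine function realizes. Realizing all these patterns takes at least $k$ breakpoints.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### Theoretical Results

Define

$$\gamma_k(\epsilon)=\min\{r,r^2\},\qquad r=\frac{\sqrt\epsilon+\epsilon}{k^2}.$$

Our main result is proved in Section IV.

**Theorem 1.** *Let $k\ge1$.*

*(a) Every admissible triple, in any dimension, satisfies*

$$H_{all}[\phi]-H_{\mathcal S_k}[\phi]\le C\gamma_k(\Delta[\phi]).$$

*In particular,*

$$D-H_{affine}[\phi]\le C\,\big(D-H_{all}[\phi]\big). \tag{3}$$

*(b) If $\operatorname{Pdim}\mathcal T\le k$ and $\epsilon>0$, there is an admissible triple, with $Q$ uniform on a planar convex body, such that $\Delta[\phi]\le\epsilon$ and*

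$$H_{all}[\phi]-H_{\mathcal T}[\phi]\ge c\gamma_k(\epsilon).$$

*(c) If $\operatorname{Pdim}\mathcal T\le1$, then $H_{all}[\phi]-H_{\mathcal T}[\phi]$ is unbounded over admissible triples with $\Delta[\phi]=0$.*

Thus, for all $k\ge2$ and $\epsilon>0$,

$$\inf_{\operatorname{Pdim}\mathcal T\le k}\ \sup_{\Delta[\phi]\le\epsilon}\big(H_{all}[\phi]-H_{\mathcal T}[\phi]\big)\asymp
\begin{cases}\epsilon/k^4,&\epsilon\le1,\\ \epsilon^2/k^4,&1\le\epsilon\le k^2,\\ \epsilon/k^2,&\epsilon\ge k^2,\end{cases} \tag{4}$$

where the supremum is over admissible triples.

(i) For large $\epsilon$, on the order of $\sqrt\epsilon$ parameters are necessary and sufficient to come within one nat of $H_{all}$. (ii) The proof of (a) uses only that $(\phi,\phi^*)$ is jointly log-concave under $Q$. (iii) The theorem concerns population objectives and pointwise transformations. It does not cover general neural test functions, and we have not optimized the constants.

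### Examples and Further Connections

1) *Log-concave pairs.* Examples include exponential tilts of any log-concave density, and products of Gamma laws with common shapes at least one and different scales. The correlated Gaussians $(U,V)\in\mathbb R^d\times\mathbb R^d$ of the mutual information experiment in [1] form a log-concave pair with the product of their marginals when $d\ge2$. Here $Z=(|U+V|^2,|U-V|^2)$.

2) *The constant in (3) is at least two.* Let $Z_1,Z_2$ be independent exponentials, with mean $1$ under $Q$ and mean $v\ne1$ under $P$. Take $\phi=Z_1-Z_2$. Under either measure, $\phi$ is symmetric and $|\phi|$ has the law of $Z_1$. Hence $H_{affine}[\phi]=0$ and $H_{all}[\phi]=D/2$. We do not know whether two is the best constant.

3) *Log-concavity cannot simply be dropped.* In general exponential families, every $\mathcal T$ of finite pseudo-dimension has an unbounded gap even when $\Delta[\phi]=0$; see Remark 3.

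4) *Calibration and nonlinear approximation.* The quantity (2) is a density ratio analogue of the post-processing gap of a classifier, which is related to calibration error in [8]. Approximation by families of bounded pseudo-dimension was studied by Maiorov and Ratsaby [9]. Our lower bound combines a counting argument of their type with the classical packing of convex functions by chords [10]. The upper bound uses standard free-knot approximation [11]. Its main new step is to control the curvature of $T^*$ by the irreducible gap.

## III. Variational Derivatives and the Spectrum of Tightness Gains

The Hessians computed in [1, Theorem 2] give the curvature of each objective at $\phi^*$ in a direction $\psi$. For the DV and improved DV objectives these curvatures are, respectively,

$$\operatorname{Var}_Q[\psi]\qquad\text{and}\qquad \operatorname{Var}_Q[\psi]-\frac{\operatorname{Cov}_Q(\phi^*,\psi)^2}{\operatorname{Var}_Q[\phi^*]}. \tag{5}$$

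To describe the end of this sequence of improvements, take a log-concave pair with $Q\ne P$ and $n\geq2$. Set $\Sigma=\operatorname{Cov}_Q(Z)$ and

$$G=\Sigma^{-1/2}\operatorname{Cov}_Q\big(E_Q[Z\mid\phi^*]\big)\Sigma^{-1/2}.$$

Let $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $G$. By part (a) below, they are the fractions of the DV curvature that $H_{all}$ removes along its principal directions. The scaling parameter accounts for $\lambda_1$.

**Theorem 2 (Spectrum of tightness gains).**

*(a) For every affine function $\psi$ of $Z$,*

$$\lim_{\tau\to0}\frac{2\Delta[\phi^*+\tau\psi]}{\tau^2}=\operatorname{Var}_Q[\psi]-\operatorname{Var}_Q\big[E_Q[\psi\mid\phi^*]\big].$$

*(b) For $2\le j\le n$, we have $\lambda_j\le Cj^{-5}\log^2j$.*

*(c) For every $j\ge2$ there is a log-concave pair supported on a polytope with $\lambda_j\ge cj^{-5}\log^2j$.*

The proof is in Appendices A–C. The matrix $G$ is that of sliced inverse regression [12]. Hall and Li [13] and Leeb [14] show that conditional means are nearly linear for *most* projections in high dimension, whereas (b) holds for *every* projection. Huang, Tian and Lin [15] study eigenvalue decay in a different setting, with Gaussian $Z$ and a nonlinear response.

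**Corollary 1.** *Suppose $H_{affine}\le H\le H_{all}$, and that $a\mapsto H[\phi^*+a\cdot Z]$ is twice differentiable at $0$ with Hessian $-A$. Let $A_0$ be the matrix of the second form in (5) for $\psi=a\cdot Z$. Then*

$$(1-\lambda_2)A_0\preceq A\preceq A_0.$$

*Moreover, for $2\le j\le n$, there is a subspace of codimension $j-1$, independent of $H$, on which*

$$a^TAa\ge(1-Cj^{-5}\log^2j)\,a^T\Sigma a.$$

*Proof.* Since $H$ attains its maximum $D$ at $\phi^*$, Theorem 2(a) gives $A\succeq\Sigma^{1/2}(I-G)\Sigma^{1/2}$. Both lower bounds follow, the second by Theorem 2(b). For the upper bound, apply $T(y)=(y-\tau\nu)/(1+\tau\eta)$ to $\phi^*+\tau\psi$ in (1), let $\tau\to0$, and minimize over $\eta,\nu$. ∎

**Remark 1.** The explanation of acceleration proposed in [1] rests on reducing the Hessian. The elementary bound (8) below gives $1-\lambda_2\ge c$. Hence further tightening reduces the largest curvature, and the ratio of the extreme nonzero curvatures, by at most a constant factor. A recent preprint [16] states that an isotropic log-concave vector in $\mathbb R^m$ has entropy at least $m$. Using it with $m=2$, together with the Gaussian upper bounds on marginal and conditional entropy, gives the explicit factor $(2\pi/e)^2<5.35$. Nothing else here depends on [16].

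**Remark 2.** Theorem 2 extends to the $\alpha$-divergences with $0<\alpha<1$, including the Hellinger divergence. Write the test function as $f_\alpha'(e^\phi)$, so that affine maps of $\phi$ are the scaling and power transformations of [1]. The right side of (1) becomes

$$E_P\big[e^{\alpha\phi^*}\Psi_\alpha(\phi-\phi^*)\big],\qquad \Psi_\alpha(y)=\frac{e^{\alpha y}-1}{\alpha}+\frac{e^{-(1-\alpha)y}-1}{1-\alpha}.$$

Like $\Psi$, this function is convex, asymptotic to $y^2/2$ at zero, and at most $y^2e^{|y|}$. The proof therefore applies with $Q$ replaced by the probability measure proportional to $e^{\alpha\phi^*}P$. The limit in (a) is multiplied by $E_P[e^{\alpha\phi^*}]$.

## IV. Proof of Theorem 1

Expectations are under $Q$. We use the elementary inequalities

$$c\min\{|y|,y^2\}\le\Psi(-|y|)\le\min\{|y|,y^2\},\qquad |y|-1\le\Psi(-|y|)\le\Psi(y)\le y^2e^{|y|}. \tag{6}$$

We also need two standard facts. The first is Prékopa's theorem [17]: integrating a log-concave function over some of its variables gives a log-concave function. If such an integral is finite at one interior point of its support, it is finite at all of them. The second concerns a log-concave density $q$ on $\mathbb R$ or $\mathbb R^2$ that is *isotropic*, meaning that it has mean zero and identity covariance. By [18], [19],

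$$q(z)\le Ce^{-c|z|}\ \text{ for all }z,\qquad q(z)\ge c\ \text{ for }|z|\le1/9. \tag{7}$$

Let $(X,Y)$ have an isotropic log-concave density $q$. Let $\rho$ be the density of $X$ and $J$ the interior of its support. Conditioning on $X=x\in J$ always refers to the density $q(x,\cdot)/\rho(x)$. By (7), there is an absolute $c_0>0$ such that every Borel function $h$ satisfies

$$Q\big(|Y-h(X)|\ge c_0\big)\ge1/2. \tag{8}$$

For $i\ge1$, the two *blocks of level $i$* are the interval between the quantiles of $X$ of orders $2^{-i-1}$ and $2^{-i}$, and the interval between those of orders $1-2^{-i}$ and $1-2^{-i-1}$. The blocks tile $J$. For a block $I$, let $\hat I$ be its union with its two neighbors.

**Lemma 1.** *Let $I$ be a block of level $i$. The oscillation of $\log\rho$ on $\hat I$ is at most $\log8$, and the three blocks in $\hat I$ have comparable lengths. For $x\in\hat I$,*

$$\rho(x)\ge c2^{-i},\qquad|x|\le Ci,\qquad E\big[e^{|Y|/\omega_i}\mid X=x\big]\le2, \tag{9}$$

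*where $\omega_i=C_1i$ for an absolute constant $C_1$.*

*Proof.* Let $F$ be the distribution function of $X$. The function $\iota=\rho\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $(\log\rho)'\circ F^{-1}$; see [20]. Thus $\iota(u)/u$ is nonincreasing and $\iota(u)/(1-u)$ is nondecreasing. On $F(\hat I)$, each of $u$ and $1-u$ varies by a factor of at most $8$, so the same holds for $\iota$. The three blocks have comparable probabilities, and hence comparable lengths.

Concavity also gives $\iota(u)\ge\min\{u,1-u\}\rho(0)$. With (7), this proves the first two bounds in (9). Finally, (7) gives $E[e^{c|Y|}\mid X=x]\le C/\rho(x)\le C2^i$ for a small absolute $c$. Jensen's inequality yields the third bound. ∎

For a Lipschitz function $h$ on $I$ whose derivative has bounded variation, define

$$K_I(h)=|I|\cdot|h''|(\operatorname{int}I),$$

where $|h''|$ is the total variation measure of the distributional second derivative.

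**Lemma 2.** *Let $I$ be a block.*

*(a) For every integer $N\ge1$, $I$ can be cut into at most $2N$ intervals on each of which $h$ differs from its chord by at most $K_I(h)/N^2$.*

*(b) If $h$ is concave on $\hat I$, with oscillation at most $M$ there, then $|I|\sup_I|h'|+K_I(h)\le CM$.*

*Proof.* For (a), cut at $N-1$ equally spaced points and at $N-1$ quantiles of $|h''|$. Each open piece has length at most $|I|/N$, and $h'$ varies on it by at most $K_I(h)/(N|I|)$. For (b), the derivative on $I$ lies between the slopes of the chords over the two neighboring blocks, whose lengths are comparable to $|I|$. ∎

We distribute pieces among the blocks as follows. Given an integer $N\ge2$, put

$$i_0=\lceil8\log_2N\rceil,\qquad N_i=\lceil2^{-i/8}N\rceil,\qquad\text{so that}\quad\sum_{i\le i_0}N_i\le CN. \tag{10}$$

The complement $B$ of the blocks of level at most $i_0$ consists of two half-lines, and $Q(X\in B)=2^{-i_0}\le N^{-8}$.

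### Proof of part (a)

If $\phi$ is constant, or if $\phi^*$ is an affine function of $\phi$, then $H_{affine}[\phi]=H_{all}[\phi]$. Otherwise, Gram–Schmidt orthogonalization gives an isotropic log-concave pair $(X,Y)$ such that $X$ is the standardization of $\phi$ and

$$-\phi^*=sY+\ell_0(X),\qquad s>0,\quad\ell_0\text{ affine}.$$

On $J$ define

$$m(x)=E[Y\mid X=x],\qquad g(x)=\log E[e^{sY}\mid X=x],\qquad\Lambda=g+\log\rho.$$

By Prékopa's theorem and $E[e^{-\phi^*}]=1$, the function $\Lambda$ is finite and concave. Jensen's inequality gives $g\ge sm$.

We have $T^*(\phi)=-\ell_0(X)-g(X)$. Writing $T(\phi)=-\ell_0(X)-t(X)$ in (1) and (2), we obtain

$$\Delta:=\Delta[\phi]=E[\Psi(sY-g(X))]=E[g(X)-sm(X)], \tag{11}$$

$$H_{all}[\phi]-H_{\mathcal S_k}[\phi]=\inf_{t\in\mathcal S_k}E[\Psi(g(X)-t(X))]. \tag{12}$$

Put $R=\sqrt\Delta+\Delta$. By (6), (8) and (11),

$$\Delta\ge c\min\{s,s^2\},\qquad\text{and hence}\qquad s\le CR. \tag{13}$$

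**Step 1: The size of $\Lambda$.** On $[-1/9,1/9]$, both $|m|$ and $|\log\rho|$ are at most $C$, by (7). Thus $\Lambda\ge-C(1+s)$ there. By (11), the average of $\Lambda$ over this interval is at most $C(1+s+\Delta)$.

A nonnegative concave function on an interval is at most twice its average. It follows that $|\Lambda|\le C(1+R)$ on $[-1/9,1/9]$. Concavity then gives $\Lambda(x)\le C(1+R)(1+|x|)$ on $J$. Combining this with $\Lambda\ge sm+\log\rho$ and (9), we find that for every block $I$ of level $i$,

$$|\Lambda|\le Ci(1+R)\quad\text{on }\hat I. \tag{14}$$

**Step 2: One affine piece.** We construct an affine function $\ell$ with

$$E[e^{sY-\ell(X)}]=1,\qquad E[\Psi(sY-\ell(X))]=E[\ell(X)]\le C\Delta. \tag{15}$$

By (1), this proves (3).

By (6) and (7), there is an absolute $s_0\in(0,1)$ such that $\|\Psi(sY)\|_{L^2}\le Cs^2$ for $s\le s_0$. For such $s$, take the constant function $\ell=\log E[e^{sY}]\le Cs^2$ and use (13).

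Now let $s>s_0$, so that $1+s+R\le C\Delta$. The function $p(y)=e^{sy}q(0,y)$ is log-concave and satisfies $p(0)\ge c$. By Step 1, its integral $M=e^{\Lambda(0)}$ is at most $e^{C\Delta}$.

Set $b=eM/p(0)$. Then $p(b)\le p(0)/e$, since otherwise $\int_0^bp>M$. Log-concavity gives $p(y)\le p(0)e^{-y/b}$ for $y\ge b$. With $s'=s+1/(2b)$, it follows that

$$\int e^{s'y}q(0,y)\,dy\le e^{1/2}M+2bp(0)\le8M.$$

By Prékopa's theorem and a supporting line at $x=0$, there is an $\eta$ with

$$\int e^{s'y}q(x,y)\,dy\le8Me^{\eta x}\qquad(x\in J).$$

Hölder's inequality with $\theta=s/s'$ now gives $e^{\Lambda(x)}\le(8Me^{\eta x})^\theta\rho(x)^{1-\theta}$. Using (7) and $1/(1-\theta)=1+2bs$, we obtain

$$E[e^{sY-\theta\eta X}]\le(8M)^\theta\int\rho^{1-\theta}\le C(8M)^\theta(1+2bs)\le e^{C\Delta}.$$

Thus $\ell(x)=\theta\eta x+\log E[e^{sY-\theta\eta X}]$ satisfies (15).

We record one more bound in the case $s>s_0$. By (7), the $L^1$ and $L^2$ norms of affine functions of $X$ are comparable. Together with $|y|\le1+\Psi(y)$, this gives

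$$\|\ell(X)\|_{L^2}\le C\big(E|sY-\ell(X)|+s\big)\le C\Delta. \tag{16}$$

**Step 3: The curvature of $g$.** We claim that every block $I$ of level $i$ satisfies

$$K_I(g)\le Ci^2R. \tag{17}$$

Write $\omega=\omega_i$. If $s\omega\ge1/2$, then $1\le CiR$ by (13). Lemma 2(b), applied to $\Lambda$ and $\log\rho$, gives $K_I(g)\le Ci(1+R)\le Ci^2R$.

Suppose instead that $s\omega<1/2$. The curvatures of $\Lambda$ and $\log\rho$ must now nearly cancel, so we use a different decomposition. Let $U$ be uniform on $[-4\omega,4\omega]$ and independent of $(X,Y)$. Using positive and negative parts, define

$$w_\pm(x)=E\big[(e^{sY}-e^{sU})_\pm\mid X=x\big].$$

The function $(e^{sy}-e^{su})_+=e^{sy}(1-e^{-s(y-u)})_+$ is log-concave in $(y,u)$. By symmetry, so is the negative part. Prékopa's theorem shows that $\rho w_+$ and $\rho w_-$ are log-concave.

On $\hat I$ we have

$$cs\omega\le w_\pm\le Cs\omega. \tag{18}$$

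The upper bound follows from $|e^{sY}-e^{sU}|\le Cs\omega e^{|Y|/\omega}$ and (9). For the lower bound, (9) shows that $|Y|\le2\omega$ with conditional probability at least $1/2$. Independently, each of the events $U\le-3\omega$ and $U\ge3\omega$ has probability $1/8$. On these intersections, $e^{sY}-e^{sU}$ has the required sign and modulus at least $e^{-2}s\omega$.

By (18) and Lemma 1, each function $v_\pm=\log(w_\pm/(s\omega))$ is bounded by $C$ on $\hat I$. It is also a difference of two concave functions whose oscillations there are at most $C$. Lemma 2(b) gives

$$|I|\sup_I|v_\pm'|+K_I(v_\pm)\le C.$$

Since $e^g=E[e^{sU}]+w_+-w_-$, we have almost everywhere

$$g'=s\omega\big(e^{v_+-g}v_+'-e^{v_--g}v_-'\big).$$

Now $g\ge sm\ge-1/2$, so the factors $e^{v_\pm-g}$ are bounded and $|I|\sup_I|g'|\le C$. These factors therefore have variation at most $C$ on $I$. The product rule for variations gives $K_I(g)\le Cs\omega\le CiR$, which proves (17).

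**Step 4: The piecewise affine transformation.** Fix $N\ge2$ and use (10). On each block of level $i\le i_0$, apply Lemma 2(a) to $g$ with $N_i$ in place of $N$. Raise each chord by the error bound in that lemma. The resulting function $t$ satisfies

$$0\le t-g\le Ci^2R/N_i^2\le Ci^22^{i/4}R/N^2.$$

By (6), these blocks contribute at most

$$C\sum_{i\ge1}2^{-i}\,i^4\,2^{i/2}\min\{R/N^2,R^2/N^4\}\le C\gamma_N(\Delta)$$

to the expectation in (12).

It remains to define $t$ on $B$. If $s\le s_0$, take $t=0$. Since $\Psi(g(X))\le E[\Psi(sY)\mid X]$, the Cauchy–Schwarz inequality bounds the contribution of $B$ by $Cs^2N^{-4}\le C\Delta N^{-4}$.

If $s>s_0$, take $t=\ell+8\log N$. We have $\Psi(g-t)\le e^{g-t}+t-sm$. By (15) and (16), the contribution of $B$ is at most

$$N^{-8}(1+8\log N)+N^{-4}\big(\|\ell(X)\|_{L^2}+s\big)\le C\Delta N^{-4}.$$

In both cases the total is at most $C\gamma_N(\Delta)$, because $\Delta N^{-4}\le\gamma_N(\Delta)$. The function $t$ has at most $C_2N$ pieces, for an absolute constant $C_2$. For $k\ge2C_2$, choose $N=\lfloor k/C_2\rfloor$. For smaller $k$, use (3) and $\Delta\le k^4\gamma_k(\Delta)$. ∎

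### Proof of part (b)

Let $N=N_0k$, where $N_0$ is a large absolute integer, and let $s=\max\{\sqrt\epsilon,\epsilon/2\}$. For $\sigma\in\{0,1\}^N$, define

$$u_\sigma(x)=2-x^2-\sigma_j\Big(x-\frac{j-1}N\Big)\Big(\frac jN-x\Big),\qquad\frac{j-1}N\le x\le\frac jN.$$

This replaces selected arcs of the parabola $u_0(x)=2-x^2$ by their chords. Hence $u_\sigma$ is concave, with values in $[1,2]$.

Let $Q_\sigma$ be uniform on $\{0\le x\le1,\ 0\le y\le u_\sigma(x)\}$. Put $dP_\sigma=e^{sy-z_\sigma}dQ_\sigma$, where the normalizing constant satisfies $z_\sigma\in[0,2s]$, and take $\phi=x$. This triple is admissible. Since $0\le y\le2$, Hoeffding's lemma gives

$$\Delta[\phi]\le D\le\min\{2s,s^2/2\}\le\epsilon.$$

The density of $\phi$ under $Q_\sigma$ is at least $1/2$ on $[0,1]$. The optimal transformation is

$$T_\sigma^*(x)=z_\sigma-h(su_\sigma(x)),\qquad h(v)=\log\frac{e^v-1}{v}.$$

As the cumulant generating function of a uniform variable on $[0,1]$, $h$ satisfies $h'\ge1/2$ on $(0,\infty)$.

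Set $b=s/(32N^2)$. For $\xi\in[1/4,3/4]$, let $x_j=(j-1+\xi)/N$. The quantity $T_\sigma^*(x_j)+h(su_0(x_j))$ equals $z_\sigma$ if $\sigma_j=0$, and is at least $z_\sigma+3b$ if $\sigma_j=1$. Let $z$ be the integer multiple of $b$ in $[z_\sigma+b,z_\sigma+2b)$. There are at most $65N^2$ possible values of $z$. Whenever $|T(x_j)-T_\sigma^*(x_j)|<b$, we have

$$\sigma_j=\mathbf 1\{T(x_j)>z-h(su_0(x_j))\}. \tag{19}$$

Suppose that for every $\sigma$ some $T_\sigma\in\mathcal T$ satisfies

$$E_{Q_\sigma}[\Psi(T_\sigma(\phi)-T_\sigma^*(\phi))]\le\Psi(-b)/32.$$

Then the set $\{x\in[0,1]:|T_\sigma-T^*_\sigma|\ge b\}$ has Lebesgue measure at most $1/16$. For uniformly random $\xi$, it contains at most $N/8$ of the points $x_j$ on average. Averaging also over $\sigma$ and using Markov's inequality, we can fix $\xi$ so that, for at least half of all $\sigma$, relation (19) with $T=T_\sigma$ fails at no more than $N/4$ indices.

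The Sauer–Shelah lemma states that a class of VC dimension at most $k$ gives at most $(eN/k)^k$ patterns on $N\ge k$ points. The right side of (19) therefore gives at most $65N^2(eN/k)^k$ vectors as $T$ and $z$ vary. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Consequently

$$\tfrac12\le65N^2(eN_0)^{N/N_0}e^{-N/8}.$$

If $N_0$ is large enough, this is false for every $N\ge N_0$. Hence, by (2) and (6), some $\sigma$ satisfies

$$H_{all}[\phi]-H_{\mathcal T}[\phi]\ge\Psi(-b)/32\ge c\gamma_k(\epsilon).\qquad∎$$

**Remark 3.** Replace $Q_\sigma$ by the law of $(X,u_\sigma(X))$, with $X$ uniform on $[0,1]$. This law is not log-concave. The same proof applies with $h(v)=v$. Now $\Delta[\phi]=0$ for every $s$, while the lower bound tends to infinity with $s$.

### Proof of part (c)

Take Gaussian measures $Q=\mathcal N(\mu,1)$ and $P=\mathcal N(\mu-a,1)$, and let $\phi=x$. Then $\Delta[\phi]=0$ and $T^*(x)=a(x-\mu)+a^2/2$. For the four choices $(a,\mu)=(M,0),(-M,0),(M,-4),(M,4)$, the functions $T^*-M^2/2$ are

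$$Mx,\qquad-Mx,\qquad M(x+4),\qquad M(x-4).$$

On the intervals $[-3,-1]$ and $[1,3]$, they have modulus at least $M$ and realize all four sign patterns.

Suppose that the gaps (2) stay bounded as $M\to\infty$. By (6), each $T^*$ then has an approximant $T\in\mathcal T$ for which $\{|T-T^*|\ge M\}\cap[-3,3]$ has Lebesgue measure $O(1/M)$. For large $M$, choose one point in each interval outside all four exceptional sets. These two points, with threshold $M^2/2$, are shattered. Thus $\operatorname{Pdim}\mathcal T\ge2$. ∎

## Appendix A: The Hessian of the Fully Tightened Objective

We prove Theorem 2(a). If $\psi$ is an affine function of $\phi^*$, both sides vanish. Otherwise $(U,V)=(\phi^*,\psi)$ has a log-concave density $q$, which is bounded and almost everywhere continuous. Writing $T(w)=w-\tau h(w)$ in (1) gives

$$\Delta[\phi^*+\tau\psi]=\inf_hE\big[\Psi\big(\tau(V-h(U+\tau V))\big)\big].$$

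For bounded continuous $h$, the expectation is $\frac{\tau^2}2E[(V-h(U))^2]+o(\tau^2)$, by (6) and dominated convergence. Such functions are dense in $L^2$ of the law of $U$. The upper limit of $2\tau^{-2}\Delta$ is therefore at most $E[\operatorname{Var}(V\mid U)]$.

For the lower limit, restrict the expectation to $|V|\le M$. On this event, clipping $h$ to $[-M,M]$ can only decrease the integrand. Hence

$$\frac{2\Delta[\phi^*+\tau\psi]}{\tau^2}\ge\int\min_{|a|\le M}\int_{-M}^M\frac{2\Psi(\tau(v-a))}{\tau^2}\,q(w-\tau v,v)\,dv\,dw.$$

The first factor converges uniformly to $(v-a)^2$. For almost every $w$, the second converges to $q(w,v)$ in $L^1([-M,M],dv)$. By Fatou's lemma, the lower limit is at least

$$\int\min_{a\in\mathbb R}\int_{-M}^M(v-a)^2q(w,v)\,dv\,dw.$$

As $M\to\infty$, this increases to $E[\operatorname{Var}(V\mid U)]$. The law of total variance completes the proof. ∎

## Appendix B: Decay of the Tightness Gains

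We prove Theorem 2(b). The eigenvalues of $G$ are invariant under invertible affine changes of $Z$. We may therefore assume that $Z$ is isotropic and that its first coordinate $X$ is the standardization of $\phi^*$. Put $\mathbf m(x)=E[Z\mid X=x]$, so that $G=E[\mathbf m(X)\mathbf m(X)^T]$. Lemma 1 applies to $(X,\theta\cdot Z)$ for every unit vector $\theta\perp e_1$. In particular, $|\mathbf m|\le Ci$ on blocks of level $i$.

The next lemma shows that the scalar function $\log\rho$ controls the bending of the whole curve $\mathbf m$. Its quantile argument is related to the transport proof of the Prékopa–Leindler inequality.

**Lemma 3.** *Let $x_0,x_1\in J$ and $\beta\in[0,1]$. Suppose that $x=(1-\beta)x_0+\beta x_1$ lies in a block of level $i$, and that*

$$\log\rho(x)-(1-\beta)\log\rho(x_0)-\beta\log\rho(x_1)\le\delta$$

*for some $\delta\in(0,1]$. Then*

$$|(1-\beta)\mathbf m(x_0)+\beta\mathbf m(x_1)-\mathbf m(x)|\le Ci\,\delta\log(e/\delta).$$

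*Proof.* The first coordinate of this vector vanishes. Fix a unit vector $\theta\perp e_1$, and put $Y=\theta\cdot Z$ and $m=\theta\cdot\mathbf m$. Let $q$ be the density of $(X,Y)$. Define $y_x(u)$ by $Q(Y>y_x(u)\mid X=x)=u$ for $0<u<1$.

By Prékopa's theorem, $S(x,y)=\int_y^\infty q(x,v)\,dv$ is jointly log-concave. With $p=e^{-\delta}$, this gives

$$S\big(x,(1-\beta)y_{x_0}(u)+\beta y_{x_1}(u)\big)\ge u\rho(x_0)^{1-\beta}\rho(x_1)^\beta\ge pu\rho(x).$$

Thus $(1-\beta)y_{x_0}(u)+\beta y_{x_1}(u)\le y_x(pu)$. Integrating over $u$, we obtain

$$(1-\beta)m(x_0)+\beta m(x_1)-m(x)\le\frac1p\int_p^1\big(m(x)-y_x(u)\big)\,du.$$

By (9), $m(x)\le\omega_i$ and $-y_x(u)\le\omega_i\log(2/(1-u))$. Since $1-p\le\delta$ and $1/p\le e$, the right side is at most $C\omega_i\delta\log(e/\delta)$. Take the supremum over $\theta$. ∎

Fix $N\ge2$ and use (10). Lemmas 1 and 2(b) give $K_I(\log\rho)\le C$ on every block. By Lemma 2(a), a block of level $i\le i_0$ can be cut into at most $CN_i$ pieces on which $\log\rho$ is within $N_i^{-2}$ of its chord.

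Let $\widetilde{\mathbf m}$ interpolate $\mathbf m$ linearly on these pieces, and set it to zero on $B$. Lemma 3 gives

$$|\mathbf m-\widetilde{\mathbf m}|\le Ci\,2^{i/4}N^{-2}\log N$$

on blocks of level $i\le i_0$. Therefore

$$E|\mathbf m(X)-\widetilde{\mathbf m}(X)|^2\le C\frac{\log^2N}{N^4}\sum_{i\ge1}i^22^{-i/2}+C\sum_{i>i_0}i^22^{-i}\le C\frac{\log^2N}{N^4}.$$

The values of $\widetilde{\mathbf m}$ lie in the span of the values of $\mathbf m$ at the nodes. This subspace has dimension at most $C_3N$, for an absolute integer $C_3$. The variational characterization of sums of eigenvalues gives

$$\sum_{j>C_3N}\lambda_j\le CN^{-4}\log^2N.$$

For $j\ge4C_3$, take $N=\lfloor j/(2C_3)\rfloor$. The left side is then at least $j\lambda_j/2$, which proves the bound. For smaller $j$, use $\lambda_j\le1$. ∎

## Appendix C: A Family Attaining the Spectral Bound

We prove Theorem 2(c). It suffices to treat $j=N$ large, since the finitely many remaining cases follow from monotonicity of the eigenvalues. For $1\le l\le N$, put

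$$x_l=\frac{l-1/2}{N},\qquad u_l(x)=\log N-\frac{(x-x_l)_+}{10}.$$

Let $Q$ have density proportional to $e^{-y_1-\dots-y_N}$ on the convex polytope

$$\{(x,y)\in\mathbb R^{1+N}:0\le x\le1,\ 0\le y_l\le u_l(x)\text{ for all }l\}.$$

Let $Z=(X,Y)$ be the coordinate vector, and take $dP\propto e^{-x}dQ$. Then $\phi^*$ equals $X$ up to an additive constant.

The density of $X$ is proportional to $\prod_l(1-e^{-u_l(x)})$. Since $e^{-u_l}\le2/N$, this density is at least $c$ on $[0,1]$. Given $X=x$, the $Y_l$ are independent truncated exponentials. Their second moments are at most $2$, and their means are $\mu(u_l(x))$, where

$$\mu(u)=1-\frac u{e^u-1}.$$

Each mean is within $CN^{-1}\log N$ of $1$. The law of total variance therefore gives

$$\operatorname{Var}[a\cdot Y]\le C|a|^2\qquad(a\in\mathbb R^N). \tag{20}$$

Put $F(x)=E[a\cdot Y\mid X=x]=\sum_la_l\mu(u_l(x))$ and $\kappa=\mu'(\log N)/10$. As $u\to\infty$, both $\mu'(u)$ and $-\mu''(u)$ are asymptotic to $ue^{-u}$. Hence, for large $N$,

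$$\kappa\ge c\frac{\log N}N,\qquad\frac{|\mu''(u_l(x))|}{100}\le\frac\kappa2\quad\text{on }[0,1].$$

In the sense of distributions, it follows that

$$F''=-\kappa\sum_la_l\delta_{x_l}+F_0,\qquad|F_0|\le\frac\kappa2\sum_l|a_l|\le\frac\kappa2\sqrt N\,|a|.$$

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\chi_l(x)=\chi(N(x-x_l))$ and $w_l=\int_0^1F\chi_l''$. Then

$$|w_l+\kappa a_l|\le\frac{\kappa|a|}{2\sqrt N},\qquad\text{so that}\qquad|w|\ge\frac{\kappa|a|}2.$$

The functions $\chi_l''$ have disjoint supports, integral zero, and squared $L^2$ norm $N^3\|\chi''\|_{L^2}^2$. Bessel's inequality gives

$$\operatorname{Var}[F(X)]\ge c\min_{\nu\in\mathbb R}\int_0^1(F-\nu)^2\,dx\ge cN^{-3}|w|^2\ge c\,\frac{\log^2N}{N^5}\,|a|^2.$$

By (20), the ratio $\operatorname{Var}[E[\psi\mid\phi^*]]/\operatorname{Var}[\psi]$ is at least $cN^{-5}\log^2N$ on the $N$-dimensional space of functions $\psi=a\cdot Y$. The Courant–Fischer theorem gives the same lower bound for $\lambda_N$. ∎
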